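# The bowl phenomenon can fail in long lines of tandem servers with phase-type service times

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bowl phenomenon is the rule that servers in series achieve the highest throughput when the work decreases from both ends of the line towards its center. The rule is shown to fail for lines without buffers, even when all servers have the same phase-type distribution up to scale. For every $r$ and every sufficiently large number of servers $N$, there is a distribution for which any allocation with fewer than $r$ interior peaks loses at least a fixed fraction of the optimal throughput. The distribution depends on $N$, but this fraction and a bound on the coefficient of variation depend only on $r$. The case of Erlang distributions is not decided. For exponential servers with given rates, it is also shown that the best order may keep the slowest servers away from both ends, and that finding this order is strongly NP-hard.

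## 1 Introduction

This study concerns the design of a line governed by the equations

$$D(n,j)=\max\{D(n,j-1)+S(n,j),\ D(n-1,j+1)\},\qquad 1\le j\le N, \tag{1}$$

$$D(n,0)=D(n-1,1), \tag{2}$$

where $D(0,j)=D(n,N+1)=0$. They describe $N$ servers in series, with no buffers and an unlimited supply of jobs. Job $n$ needs time $S(n,j)$ at server $j$ and leaves it at time $D(n,j)$. The service times are independent, and those of server $j$ are copies of an integrable variable $S_j$. The cycle time is $T=\lim_n ED(n,N)/n$, and the throughput is $1/T$.

For $N=3$, Muth [11] reduced the model to two integral equations. Alkaff [1] solved them in closed form when the outer servers have phase-type (PH) distributions. One purpose of such solutions is to find out how a line should be designed. The question here is whether two design rules learned from short lines remain valid for long lines in the PH class.

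The first rule concerns the division of work. Let $S_j$ be distributed as $w_jX$, where $X$ has a fixed distribution and $w_1+\dots+w_N=N$. Hillier and Boling [6], [7] found numerically, for exponential and Erlang $X$, that the best $\boldsymbol w$ is symmetric and decreases towards the center. Invariance of $T$ under reversal of the line was proved for general distributions in [10]. The existence of a symmetric optimum was deduced from reversal and convexity in [12]. The bowl shape itself is supported by computation and simulation, surveyed in [3]. The optimum is known to change when the servers differ in variability [13], but no counterexample with a common $X$ seems to be known.

Result 6.1 provides one. For each $r$ there is $\kappa>0$ such that, for all large $N$, some PH variable $X$ satisfies

$$T(\boldsymbol w)\ge(1+\kappa)\min T\qquad\text{for every }\boldsymbol w\text{ with fewer than }r\text{ interior peaks.}$$

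Here $X$ depends on $N$, and its coefficient of variation is bounded in terms of $r$. The distribution has two rare components. Very long services create a bowl, whose slopes give the central servers slack. Shorter stoppages are absorbed by this slack once they occur deep enough in the bowl. A server just past that depth can then take more work than a server just before it.

The second rule concerns the order of given servers. Under comparability assumptions that cover exponential servers, the first server should be slower than the second, and the last slower than the last but one [8], [14]; see also [4]. For three servers, this puts the two slowest at the ends, and [15] recommends that placement as a general rule. Result 7.2 shows that the rule can fail for exponential servers and that the ordering problem is strongly NP-hard.

## 2 Paths and the cycle time

The representation of (1) and (2) by heaviest paths is standard [9], [11]. The following form is convenient.

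**Definition 2.1**. Join the vertices $0,\dots,N$ by edges $1,\dots,N$, where edge $j$ joins $j-1$ to $j$ and stands for server $j$. A *walk* crosses one edge per unit of time, and may occupy vertex $x$ at time $s$ only if $x\equiv s\pmod 2$. The upward step across edge $j$ starting at time $s=2n+j-1$ is the *arc* $(j,s)$. Its weight is $S(n,j)$, with the service times extended to all integers $n$. Downward steps have weight zero. A *path* is a walk from time $0$ to time $t$ with free endpoints. Let $G_t$ be the largest weight of a path, and $T_t=2EG_t/t$.

Each server has one arc in every two units of time. Any two admissible positions whose times differ by at least $N$ can be joined by a walk.

**Result 2.1**. $T=\lim T_t$, and $T\le T_t$ for even $t$. If $t\equiv N\pmod2$, then $T_t$ is unchanged by reversal of the line.

*Proof.* Place $D(n,j)$ at vertex $j$ and time $2n+j$. By (1) and (2), $D(n,N)$ is the largest weight in a family of walks that lie within the time interval $[0,2n+N]$ and are unrestricted between times $N+2$ and $2n$. Hence $ED(n,N)-EG_{2n}$ is bounded. The sequence $EG_{2n}$ is subadditive, which gives the first two claims. Finally, the map $\gamma(s)\mapsto N-\gamma(t-s)$ preserves paths and sends the arcs of server $j$ to those of server $N+1-j$. ∎

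Consequently $T$ does not increase when service times are reduced or end servers are deleted. Under any coupling of two lines,

$$|T-T'|\le\sum_jE|S_j-S_j'|. \tag{3}$$

**Definition 2.2**. An *allocation* is a vector $\boldsymbol w\ge0$ with $\sum w_j=N$. Write $T(\boldsymbol w;X)$ and $T_t(\boldsymbol w;X)$ when $S_j$ is distributed as $w_jX$. The allocation has *at least $r$ peaks* if there are indices $i_0<j_1<i_1<\dots<j_r<i_r$ with

$$w_{j_k}>\max(w_{i_{k-1}},w_{i_k}),\qquad k=1,\dots,r.$$

A bowl-shaped allocation, one that is first nonincreasing and then nondecreasing, has no peak.

## 3 The effect of rare long services

Define

$$Q(\boldsymbol w)=N^{-3}\sum_{i<j}(j-i)\sqrt{w_iw_j}. \tag{4}$$

The Cauchy–Schwarz inequality gives $0\le Q\le1/2$ on allocations.

**Result 3.1**. Let $K,\varepsilon>0$. There are a constant $b>0$ and, for every $N$, a bounded variable $V\ge0$ such that

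$$\left|T(\boldsymbol w;X_0+V)-b-T(\boldsymbol w;X_0)+KQ(\boldsymbol w)\right|\le\varepsilon\,\big(1+T(\boldsymbol w;X_0)\big) \tag{5}$$

for every allocation $\boldsymbol w$ and every bounded $X_0\ge0$ independent of $V$. Both $b$ and $EV^2$ are independent of $N$.

*Proof.* Let $Y\in[1,M]$ satisfy $P(Y>s)=s^{-1/2}$ for $1\le s<M$. Let $B$ be an independent Bernoulli variable with mean $q=\nu/N^2$. Set

$$V=\alpha BY,\qquad \alpha=\frac{K}{N^3q^2\log M},\qquad b=\alpha qN\,EY=\frac{K\,EY}{\nu\log M}.$$

Then $EV^2=K^2EY^2/(\nu^3\log^2M)$. Call an arc *marked* if its copy of $B$ equals one. The implied constants in this proof are absolute.

First,

$$(1-O(\nu))\,T(\boldsymbol w;X_0)+T(\boldsymbol w;V)\le T(\boldsymbol w;X_0+V)\le T(\boldsymbol w;X_0)+T(\boldsymbol w;V). \tag{6}$$

The upper bound is immediate. For the lower bound, take the union of the intervals $[s-N,s+N+1]$ over the starting times $s$ of marked arcs. Outside this union, follow a heaviest path for $X_0$. Inside it, follow a heaviest path for $V$, using the first and last $N$ steps of each component to change paths. All the weight of the second path is collected. The first path is independent of the marks, and each of its steps is lost with probability $O(\nu)$.

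Next consider $T(\boldsymbol w;V)$. Two arcs of the same server always lie on a common path. For $i<j$, the arcs $(i,s)$ and $(j,s')$ lie on no common path exactly when

$$s'-s\in\{-(j-i),\,-(j-i)+2,\,\dots,\,j-i-2\}.$$

This set has $j-i$ elements. Call such pairs incompatible.

Divide the marked arcs into clusters by cutting wherever successive starting times differ by more than $N$. The clusters can be optimized separately. In a cluster of one or two arcs, the best weight is the total weight, less the smaller weight if the two arcs are incompatible. Given that an arc is marked, let $n'$ count the other marks within time $2N$ of it. The arc can belong to a larger cluster only if $n'\ge2$, and $E[(1+n')\mathbf 1\{n'\ge2\}]=O(\nu^2)$. An arc of server $j$ weighs at most $\alpha Mw_j$. Thus, with $Y'$ an independent copy of $Y$,

$$T(\boldsymbol w;V)=b-\alpha q^2\sum_{i<j}(j-i)E\min(w_iY,w_jY')+O(\alpha MqN\nu^2). \tag{7}$$

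The error equals $O(KM\nu/\log M)$.

Finally, for $0<x\le z$, split $\int_0^\infty P(xY>s)P(zY>s)\,ds$ at $s=z$. The first part is at most $z$. The second equals $\sqrt{xz}\,\log^+(Mx/z)$. Since $\sqrt{xz}\log(z/x)\le z$,

$$E\min(xY,zY')=\sqrt{xz}\,\log M+O(x+z).$$

This also holds for $x=0$. The subtracted term in (7) is therefore $KQ(\boldsymbol w)+O(K/\log M)$. Choose $M$ large and then $\nu$ small. ∎

## 4 An auxiliary allocation problem

In view of (5), consider

$$F_t(\boldsymbol w)=T_t(\boldsymbol w;1+Z)-KQ(\boldsymbol w),\qquad F=\lim_tF_t, \tag{8}$$

where

$$0\le Z\le\Gamma N,\qquad P(Z>0)=p=\delta/N^2.$$

An arc $e$ whose copy $Z(e)$ is positive is called a *stoppage*.

In this section $\Gamma$ is fixed, $\delta$ is small in terms of $\Gamma$, $N$ is large in terms of $\delta$, and $t\equiv N\pmod 2$ is large in terms of $N$. Implied constants may depend on $\Gamma$, but not otherwise on $Z$. The letter $\kappa$ denotes positive constants of the same kind, which may change from line to line.

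The constant $K$ is chosen as follows. At the balanced allocation, $Q=1/6-o(1)$, and $2N^3\,\partial Q/\partial w_j$ equals $(j-\frac{N+1}2)^2$ plus a constant. Move a small fixed amount of work per server from the inner half of the line to the outer half. For an absolute $\beta>0$, this gives an allocation $\boldsymbol w^\circ$ with $\max w_j^\circ\le2$ and $Q(\boldsymbol w^\circ)\ge1/6+\beta$. Put $K=4/\beta$. A path has at most $(t+N)/2$ arcs, so

$$T_t(\boldsymbol w^\circ;1+Z)\le2(1+N/t)+2\Gamma\delta\le3 .$$

Hence

$$\min F_t\le-K/6-1. \tag{9}$$

**Result 4.1**. $F_t$ has a unique minimizer $\boldsymbol w$, which is symmetric and satisfies $0<w_j\le K$ and $Q(\boldsymbol w)\ge1/6+1/K$. Put $v_j=\sqrt{w_j}$ and $H_j=\sum_i|i-j|v_i$. There are $\lambda\in[1/N,K/N]$ and a heaviest path $\gamma$, with ties possibly broken at random, such that

$$v_j=\frac{KH_j}{2N^3(\lambda+\rho_j)},\qquad \rho_j=\frac2t\,E\sum_{\substack{e\in\gamma\\ e\text{ an arc of server }j}}\big(1+Z(e)\big). \tag{10}$$

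*Proof.* $T_t$ is the mean of a maximum of linear functions, so it is convex. The function $\sqrt{xz}$ is concave, and strictly so between nonproportional points. Two distinct allocations have a nonproportional pair of coordinates, so $Q$ is strictly concave on allocations. This gives uniqueness, and Result 2.1 gives symmetry.

Moving an amount $x$ to a server without work raises $Q$ by order $\sqrt x$, while $T_t$ is Lipschitz. Hence $w_j>0$. The bound on $Q$ follows from (9). So does the bound on $w_j$, since $w_j/2\le T_t\le KQ\le K/2$.

At the minimum, $K\,\partial Q/\partial w_j=\lambda+\rho_j$ for some number $\lambda$ and some subgradient $\boldsymbol\rho$ of $T_t$. A subgradient of the mean of an integrable random convex function is the mean of a measurable selection of its subgradients [2]. This gives (10). Multiplying the optimality condition by $w_j$ and summing gives $\lambda N=-F_t(\boldsymbol w)\in[1,K/2]$. ∎

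From now on $\boldsymbol w$ is this minimizer. Symmetry gives

$$H_j-H_{j+1}=\sum_{j<k\le N-j}v_k,\qquad j\le N/2. \tag{11}$$

Also $\sum v_i\ge N/\sqrt K$, and the servers within distance $N/(8K)$ of $j$ contribute at most $N/(2\sqrt K)$ to this sum. Thus

$$H_j\ge N^2/(16K^{3/2}). \tag{12}$$

**Definition 4.1**. The *slack* of server $j$ is $c_j=\max_iw_i-w_j$. Each step across edge $j$, in either direction, has *cost* $c_j/2$. Put

$$C_j=c_1+\dots+c_j,\qquad d(x,z)=|C_x-C_z|/2,\qquad\Delta=d(0,N)\le KN/2.$$

The *gaps* of $\gamma$ are the walks that remain when its stoppages are removed.

By symmetry, $C_j\le\Delta$ for $j\le N/2$. The difference between the numbers of upward and downward crossings of an edge depends only on the endpoints of a walk. Therefore the weight of a walk equals

$$\sum_{\text{its arcs }e=(j,s)}w_jZ(e)\;-\;\text{its cost}, \tag{13}$$

plus a term depending on its length and a term for each endpoint. In particular, every gap is a cheapest walk among those with the same length and endpoints.

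**Result 4.2**. Let $a=64^{-2}K^{-3}$ and $\eta=K^{-2}$. Call $j$ *central* if $|j-\frac{N+1}2|\le\eta N$. Then

(a) $w_j\ge a$ for all $j$;

(b) $c_i\le c_j+O(\delta)$ for $i\le j\le(N+1)/2$;

(c) $c_j\ge\eta$ for central $j$;

(d) $F_t(\boldsymbol w')-F_t(\boldsymbol w)\ge\frac\kappa N\sum_j\big(\sqrt{w_j'}-v_j\big)^2$ for every allocation $\boldsymbol w'$.

*Proof.* Suppose server $j$ has a neighbor with strictly more work. If a gap crossed edge $j$ upward twice, it would cross that edge at least three times. Replace two of these crossings by two crossings of the neighboring edge. The resulting multigraph is connected and has the same degree parities. By Euler's theorem it is traced by a walk with the same length and endpoints, and this walk is cheaper. Each gap therefore contains at most one arc of server $j$. Stoppages occur at rate $O(pN)$ per unit of time, and $EZ\le p\Gamma N$. Hence

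$$\rho_j=O(\delta/N)\quad\text{if }j\text{ has a neighbor with more work.} \tag{14}$$

(a) Since $Q(\boldsymbol w)>1/6$, the allocation is not constant. Thus (14) applies to some server with the least work. For that server, (10) and (12) give $v_j\ge H_j/(4N^2)\ge\sqrt a$.

(b) If $w_j>w_i$, let $k\ge i$ be the first index with $w_k<w_{k+1}$. Then $k<j$, $v_k\le v_i$ and $H_j\le H_k$. By (10) and (14), $v_j\le v_k(1+\rho_k/\lambda)\le v_i(1+O(\delta))$.

(c) Otherwise, (b) and symmetry give $c_i\le2\eta$ for all but $3\eta N$ servers. Then $\max w_i-1=C_N/N\le5K\eta$, so $Q(\boldsymbol w)\le(1+5K\eta)/6$. This contradicts Result 4.1.

(d) Put $v_j'=\sqrt{w_j'}$ and $u_j=v_j'/v_j$. The subgradient inequality and the optimality condition give

$$F_t(\boldsymbol w')-F_t(\boldsymbol w)\ge K\big(\nabla Q(\boldsymbol w)\cdot\boldsymbol w'-Q(\boldsymbol w')\big)=\frac K{2N^3}\sum_{i<j}(j-i)v_iv_j(u_i-u_j)^2 .$$

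For any $i,j$, at least $N/3$ indices $k$ lie at distance at least $N/8$ from both. Average $(u_i-u_j)^2\le2(u_i-u_k)^2+2(u_k-u_j)^2$ over these $k$, and sum over $i,j$. It follows that the right side above is at least $\frac\kappa N\sum(u_j-\bar u)^2$, where $\bar u$ is the average of the $u_j$. Since $\|\boldsymbol v'\|=\|\boldsymbol v\|$ in the Euclidean norm,

$$\|\boldsymbol v'-\boldsymbol v\|^2\le4\|\boldsymbol v'-\bar u\boldsymbol v\|^2\le4K\sum(u_j-\bar u)^2. \qquad∎$$

Fix an edge $k_0\le N/2$ with $c_{k_0}=0$. By (b), $d(0,k_0)=O(\delta N)$. Put $L=\lceil3KN/\eta\rceil$.

**Result 4.3**. Consider a cheapest walk of length $n\ge L$ from $x$ to $z$.

(a) Its cost is at most $2\Delta$, and equals

$$\min\{d(x,0)+d(0,z),\ d(x,N)+d(N,z)\}+O(\delta N).$$

(b) Either it has exactly $\mathbf 1\{z\ge j\}$ arcs of each central server $j$, or it has exactly $\mathbf 1\{x<j\}$ arcs of each central server $j$.

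*Proof.* The upper bounds in (a) are attained by waiting on edge $k_0$ or on its mirror image.

Let $k$ be an edge of least slack among those the walk uses. Then $nc_k/2\le KN$, so $c_k<\eta$ and $k$ is not central. Suppose it lies to the left of the central edges; the other case is symmetric. The walk includes the crossings of the direct route from $x$ to vertex $k$ and then to $z$. The remaining steps are even in number and could all be made on edge $k$. Each of them therefore costs exactly $c_k/2$, and none crosses a central edge. This proves (b).

There are at least $2N$ remaining steps. By Result 4.2(b), they cost at least $Nc_k\ge2d(0,k)-O(\delta N)$. The triangle inequality now gives the lower bound in (a). ∎

## 5 The distribution of stoppages

Fix $r\ge1$ and $\Gamma=4K/a$. Constants may now also depend on $r$. For a sufficiently small $h>0$, put

$$\delta=h^7,\qquad m=\lfloor h^5N\rfloor,\qquad n_k=\lfloor N/2-(r+1-k)h^3N\rfloor,\qquad k=1,\dots,r.$$

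Define the blocks of servers

$$I_k=\{n_k-m+1,\dots,n_k\},\qquad J_k=\{n_k+m+1,\dots,n_k+2m\}.$$

They are central, lie in the left half of the line, and occur in the order $I_1,J_1,\dots,I_r,J_r$.

Let $\sigma=\eta m/(4K)$ and $\boldsymbol y\in[0,\Gamma N/2]^r$. The variable $Z$ is defined as follows:

- with probability $1-p$, it is zero;
- with probability $p/2$, it equals $\Gamma N$ (a *major* stoppage);
- with probability $p/(2r)$ for each $k$, it is uniform on $[y_k,y_k+\sigma]$ (a stoppage of *type $k$*).

The function $F_t$ is jointly continuous in $\boldsymbol y$ and the allocation, so its unique minimizer is continuous in $\boldsymbol y$. Let $\bar w$ be the largest $w_j$ over all the blocks. The map

$$\boldsymbol y\mapsto\big((C_{n_k}+\eta m/4)/\bar w\big)_{k=1}^r$$

is continuous and takes the cube into itself. Choose $\boldsymbol y$ to be a fixed point, which exists by Brouwer's theorem. By Result 4.2(c), a stoppage of type $k$ then satisfies

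$$Z\ge\kappa N,\qquad C_i+\frac{\eta m}4\le\bar wZ\le C_j-\frac{\eta m}2\le\Delta\qquad(i\in I_k,\ j\in J_k). \tag{15}$$

Call a gap *short* if its length is less than $L$. Let $\omega_j$ be $2/t$ times the mean number of arcs of server $j$ in short gaps. Apart from the first and last gaps, each short gap comes from a pair of stoppages within time $L$ of each other. Hence

$$\sum_j\omega_j=O\big((pNL)^2\big)=O(\delta^2).$$

Call $j$ *regular* if $\omega_j\le h\delta/N$. Only $O(h^6N)$ servers are not regular, so at least half of each block is regular.

By Result 4.3(b), $\rho_j=O(\delta/N)$ for regular central $j$. By (11), $H_j$ varies by $O(h^6N^2)$ over the blocks. Equations (10) and (12) therefore give

$$w_j=\bar w+O(h^6)\qquad\text{for regular }j\text{ in the blocks.} \tag{16}$$

**Result 5.1**. If $i\in I_k$ and $j\in J_k$ are regular, then $\rho_i-\rho_j\ge\kappa\delta/N$, where $\kappa$ does not depend on $h$.

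*Proof.* Write $\rho_j=\rho_j'+\rho_j''$, where the two parts come from the terms $1$ and $Z(e)$ in (10).

*Step 1: the number of arcs.* By Result 4.3(b), a gap that is not short has equally many arcs of servers $i$ and $j$, unless one of its endpoints lies in $[i,j)$. In that case the numbers differ by at most one. Except at times $0$ and $t$, such an endpoint requires a stoppage at one of the servers $i,\dots,j$. Therefore

$$|\rho_i'-\rho_j'|\le O(pm)+\omega_i+\omega_j=O(h\delta/N). \tag{17}$$

*Step 2: when a stoppage lies on $\gamma$.* Fix a time $s$ with $s$ and $t-s$ large in terms of $N$. The *window* consists of all arcs starting at times $s-L,\dots,s+L+1$. Define the *score* of a walk by (13), adding the endpoint term if it starts at time $0$ or ends at time $t$. Heaviest paths are exactly the paths of highest score.

Let $f(x)$ be the best score from time $0$ to vertex $x$ at time $s-L$. Let $g(z)$ be the best score from vertex $z$ at time $s+L+2$ to time $t$. For $o\in\{0,N\}$, put

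$$f_o=\max_x\{f(x)-d(x,o)\},\qquad g_o=\max_z\{g(z)-d(o,z)\}.$$

These variables do not depend on the window.

For $l\le N/2$, let $e_l$ be the arc of server $l$ that starts at time $s$ or $s+1$. Suppose no other arc of the window is a stoppage, and ignore $Z(e_l)$ for the moment. Apply Result 4.3(a) to the whole window, and also to its parts before and after $e_l$. Up to errors $O(\delta N)$, the best score of any path is

$$\Phi=\max\{f_0+g_0,\ f_N+g_N\},$$

and the best score of a path through $e_l$ is $\Phi-\theta_l$, where

$$\theta_l=\Phi-\max\big\{f_0+g_0-C_l,\ \ f_N+g_N-2\Delta+C_l,\ \ f_0+g_N-\Delta,\ \ f_N+g_0-\Delta\big\}. \tag{18}$$

Now restore $Z(e_l)$ and use (16). There is a deterministic $\xi=O(h^6N)$ such that, for $l=i,j$,

$$\bar wZ(e_l)>\theta_l+\xi\ \Rightarrow\ e_l\in\gamma,\qquad \bar wZ(e_l)<\theta_l-\xi\ \Rightarrow\ e_l\notin\gamma. \tag{19}$$

Formula (18) shows that $\theta_l\le2\Delta$. Its second alternative contributes a value of at least $\Delta$, because $C_l\le\Delta$. Hence $\min(\theta_l,\Delta)$ is nondecreasing for $l\le N/2$.

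*Step 3: an event on which $\theta_l$ is close to $C_l$.* Consider the last stoppage before the window, at an arc $(l',s')$. With probability at least $1/5$, all of the following hold: it is major, $l'\le N/2$, $s'\ge L$, and no other stoppage starts at times $s'-L,\dots,s'$. Indeed, it is major with probability $1/2$, it lies in the left half with probability close to $1/2$, and the other conditions fail with probability $O(\delta)$.

On this event, the best scores $\varphi(x)$ at time $s'$ differ by at most $2\Delta$, by Result 4.3(a). Since $w_{l'}\Gamma N\ge4KN$, the best score $\varphi^*$ just after the stoppage is at least $\max\varphi+\Delta$. A walk to time $s-L$ that avoids the stoppage scores at most $\max\varphi$. One that uses it and ends at $x$ scores at most $\varphi^*-d(l',x)$. Thus

$$f_N\le\varphi^*-d(l',N).$$

A walk that uses the stoppage, heads directly for edge $k_0$, and waits there if it arrives gives

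$$f_0\ge\varphi^*-d(l',0)-O(\delta N).$$

Since $l'\le N/2$, it follows that $f_0\ge f_N-O(\delta N)$.

The same argument applies independently to the first stoppage after the window, and gives $g_0\ge g_N-O(\delta N)$. By (18), there is therefore an event $\mathcal E$ with $P(\mathcal E)\ge1/25$, independent of the window, on which

$$\theta_l=C_l+O(\delta N)\qquad\text{for all }l\le N/2. \tag{20}$$

*Step 4: comparison.* The window contains a stoppage other than a specified arc with probability $O(\delta)$. Let $Z$ be a copy independent of the arcs outside the window, and put

$$\chi=\mathbf 1\{\bar wZ>\theta_i+\xi\}-\mathbf 1\{\bar wZ\ge\theta_j-\xi\}.$$

By (19),

$$E[Z(e_i)\mathbf 1\{e_i\in\gamma\}]-E[Z(e_j)\mathbf 1\{e_j\in\gamma\}]\ge E[Z\chi]-O(\delta^2/N).$$

For a major stoppage, both indicators in $\chi$ equal one. For a stoppage of any other type, $\bar wZ\le\Delta$. The monotonicity in Step 2 then shows that $\chi=-1$ is possible only if

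$$|\bar wZ-\min(\theta_i,\Delta)|\le\xi .$$

Given the type, this has probability $O(\xi/\sigma)=O(h)$. Finally, for type $k$ on the event $\mathcal E$, (15) and (20) give $\chi=1$, because $\xi+\delta N=O(hm)$. Hence

$$E[Z\chi]\ge\frac p{50r}\,\kappa N-O(hpN).$$

Sum over every second time $s$. The excluded times near $0$ and $t$ are a negligible fraction. This gives $\rho_i''-\rho_j''\ge(\kappa-O(h))\delta/N$, and (17) completes the proof. ∎

**Result 5.2**. For every $r$ there is $\kappa_1\in(0,1)$ with the following property. For each large $N$ there is a bounded $Z\ge0$, with $EZ^2\le\Gamma^2$, such that $\min F<0$ and

$$F(\boldsymbol w')\ge\min F+\kappa_1$$

for every allocation $\boldsymbol w'$ with fewer than $r$ peaks.

*Proof.* Let $i\in I_k$ and $j\in J_k$ be regular. By (11), $H_i-H_j=O(h^8N^2)$. Result 5.1 and (10) give

$$\frac{v_j}{v_i}=\frac{H_j}{H_i}\cdot\frac{\lambda+\rho_i}{\lambda+\rho_j}\ge(1-O(h^8))(1+\kappa h^7).$$

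For $k<r$ and $i'\in I_{k+1}$, (11) gives $H_i-H_{i'}\ge\kappa h^6N^2$. Hence

$$\frac{v_{i'}}{v_i}\le(1-\kappa h^6)(1+O(h^7))\le1 .$$

Now fix $h$. There is $\kappa_0>0$, depending only on $r$, such that $v_j$ at each regular server of $J_k$ exceeds by at least $\kappa_0$ its value at each regular server of $I_k$ and of $I_{k+1}$. For $k=r$, the mirror images of the regular servers of $I_r$ play the role of $I_{r+1}$.

Suppose $F_t(\boldsymbol w')<F_t(\boldsymbol w)+\kappa_1$. If $\kappa_1$ is small enough, Result 4.2(d) shows that fewer than $m/2$ servers have $|\sqrt{w_j'}-v_j|\ge\kappa_0/2$. Choose a regular server outside this exceptional set in each of the $2r+1$ blocks. These servers show that $\boldsymbol w'$ has at least $r$ peaks.

The claim thus holds for $F_t$, with $\boldsymbol y$ depending on $t$. Let $t\to\infty$ along a sequence on which $\boldsymbol y$ converges. For fixed $N$, the functions $T_t$ are uniformly Lipschitz in $\boldsymbol y$ and the allocation. Hence $F_t$ converges uniformly to the function $F$ of the limiting $\boldsymbol y$, and the inequality passes to the limit, as does (9). Finally, $EZ^2\le p\Gamma^2N^2\le\Gamma^2$. ∎

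## 6 The optimal allocation of work

**Result 6.1**. For every $r\ge1$ there are positive constants $\kappa$, $C$ and $N_0$ with the following property. For each $N\ge N_0$ there is a PH variable $X$, with mean one and variance at most $C$, such that in the line of $N$ servers without buffers

$$T(\boldsymbol w';X)\ge(1+\kappa)\min_{\boldsymbol w}T(\boldsymbol w;X)$$

for every allocation $\boldsymbol w'$ with fewer than $r$ peaks. In particular, every optimal allocation has at least $r$ peaks, and none is bowl-shaped.

*Proof.* Take $Z$ from Result 5.2 and an independent $V$ from Result 3.1. Put $X_1=1+Z+V$. Let $\boldsymbol w^*$ minimize $F$, and let $x=F(\boldsymbol w')-F(\boldsymbol w^*)\ge\kappa_1$. Since $\min F<0$ and $Q\le1/2$,

$$T(\boldsymbol w^*;1+Z)\le K/2,\qquad T(\boldsymbol w';1+Z)\le x+K/2 .$$

If $\varepsilon$ is small in terms of $K$ and $\kappa_1$, then (5) gives

$$T(\boldsymbol w';X_1)-T(\boldsymbol w^*;X_1)\ge x-\varepsilon(2+K+x)\ge\kappa_1/2,\qquad T(\boldsymbol w^*;X_1)\le b+1 .$$

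Round $X_1$ to a fine grid and multiply it by an independent Erlang variable of mean one and high order. The result $X$ is a finite mixture of Erlang variables, and hence is PH. It can be chosen so that $E(X-X_1)^2\le(\kappa_1/(8N))^2$. By (3), this changes every cycle time by at most $\kappa_1/8$. The stated inequality follows with $\kappa=\kappa_1/(4b+8)$.

Finally, $EX\ge1/2$ and $EX^2$ is bounded independently of $N$. Dividing $X$ by its mean leaves all ratios of cycle times unchanged. ∎

## 7 The optimal order of exponential servers

In this section all service times are exponential, $\varepsilon>0$ is sufficiently small, and implied constants are absolute. A server is *large* if its mean lies in $[1,1+3\varepsilon^2]$, and *small* if its mean is at most $2\varepsilon$.

Suppose a large server of mean $\mu$ has small neighbors of means $x$ and $z$, where a missing neighbor has mean zero. Its *local value* is $\mu+\psi(x,z)$, where

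$$\psi(x,z)=x^2+z^2-\Big(\frac{xz}{x+z}\Big)^2 .$$

Let $S,S',S''$ be the service times of this server and its neighbors. Then $\psi(x,z)=\frac12E\max(S',S'')^2$, so $\psi$ is increasing in each argument. Also $E(S'-S)^+=x^2/(x+\mu)$. Applying the same formula to $S''$ and to $\min(S',S'')$ gives

$$E\max(S,S',S'')=\mu+\psi(x,z)+O(\varepsilon^3). \tag{21}$$

The next result shows that a long line can be made to behave like the worst of several three-server lines of the kind solved in [1].

**Result 7.1**. Consider a line of $\ell\ge1$ large servers and some small servers.

(a) If two large servers have at most one server between them, then $T\ge4/3$.

(b) Otherwise $T\ge\Lambda-O(\varepsilon^3)$, where $\Lambda$ is the largest local value.

(c) Suppose that any two large servers have at least $n$ small servers between them, where $n\ge\varepsilon^{-6}$ is even and $N\le2\ell n$. Then $T\le\Lambda+O(\ell\varepsilon^3)$.

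*Proof.* (a) By monotonicity, it suffices to consider two servers of mean one with no buffer or with one buffer place. These are birth and death processes with three or four equally likely states. Their throughputs are $2/3$ and $3/4$.

(b) For a large server $j$, call the three arcs $(j,s)$, $(j-1,s+1)$, $(j+1,s-1)$ a *slot*. A walk can use any one arc from each successive slot, except that an arc of server $j-1$ cannot be followed by one of server $j+1$.

In each slot, take the heaviest arc, unless server $j-1$ had the heaviest arc in the preceding slot. In that case take the arc of server $j$. The exception has probability $O(\varepsilon)$, is independent of the current slot, and causes a mean loss $O(\varepsilon^2)$ when it occurs. Now use (21).

(c) The bound $T\le2EG_n/n$ will be used. A path of length $n$ contains arcs of at most one large server. Let $R$ be a sum of at most $u$ small service times and $R'$ a sum of $u'$ large service times, all independent. The inequality $x^+\le4\varepsilon e^{x/(4\varepsilon)}$ gives

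$$E(R-R')^+\le4\varepsilon\,2^u(4\varepsilon)^{u'}. \tag{22}$$

If a path uses the large server $j$, cut it at the arcs of that server. Compare each piece with the arcs of $j$ that it misses. There are three cases in which a piece has any weight.

- An inner piece that misses one arc of $j$ contains one arc, which belongs to the same slot.
- An inner piece that misses $u\ge2$ arcs has $2u+1$ steps and $u$ small arcs. Sum (22) over $u$ and the at most $2^{2u+1}$ shapes. The mean total of the positive excesses is $O(\varepsilon^3)$ per starting time.
- A first or last piece of length $u$ misses at least $\lfloor u/2\rfloor$ arcs. Summing (22) over $u$ and the at most $2^u$ shapes gives $O(1)$.

For paths with no large arc, the same exponential bound shows that the mean sum of the positive excesses over $n/2$ is at most $4\varepsilon(N+1)4^ne^{-n/(8\varepsilon)}=O(\ell)$.

Let $U_j$ be the sum of the maxima of the $n/2$ slots of server $j$. Then $G_n\le\max(n/2,\max_jU_j)+R^*$, where $ER^*=O(\ell n\varepsilon^3+\ell)$. Each $U_j$ is a sum of independent terms and has standard deviation $O(\sqrt n)$. By (21),

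$$T\le\Lambda+O(\ell\varepsilon^3+\ell/\sqrt n),$$

which proves the claim. ∎

**Result 7.2**. For lines of exponential servers without buffers:

(a) For every $m\ge1$ there is a set of servers such that every optimal order puts all the $m$ slowest servers in the interior of the line.

(b) Finding an optimal order of servers with given rational means is strongly NP-hard.

*Proof.* Consider integers $\alpha_1,\dots,\alpha_{2m}$ and $\beta_1,\dots,\beta_m$ in $[0,U]$ with equal totals, where $U\ge1$. The *pairing problem* asks whether the $\alpha$'s can be divided into pairs with sums $\beta_1,\dots,\beta_m$.

This problem is strongly NP-complete. Indeed, Numerical Matching with Target Sums, in which each pair must take one number from each of two given lists, is strongly NP-complete [5, SP17]. Add one more than the largest target to every entry of the second list and to every target. This forces each pair to take one number from each list.

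For a large absolute integer $A$, put

$$\zeta=\frac1{AU^2},\qquad\varepsilon=\frac\zeta{Am},\qquad n=2\varepsilon^{-6},\qquad\tau=1+4\varepsilon^2 .$$

Take the following servers:

- $m$ *slow* servers, with means $1+\varepsilon^2(\frac94-\frac74\zeta\beta_i)$;
- two *unit* servers, with mean $1$;
- $2m$ *fast* servers, with means $\varepsilon(1+\zeta\alpha_l)$;
- $(m+1)n$ *fillers*, with mean $2\varepsilon$.

Their number, and the numerators and denominators of their means, are polynomial in $m$ and $U$.

At $(1,1)$, the function $\psi$ and both its partial derivatives equal $7/4$. Hence slow server $i$, placed between fast servers $l$ and $l'$, has local value

$$\tau+\tfrac74\varepsilon^2\zeta\,(\alpha_l+\alpha_{l'}-\beta_i)+O(\varepsilon^2\zeta/A). \tag{23}$$

A unit server at an end of the line, next to a filler, has local value $\tau$.

Suppose a pairing exists. Put the unit servers at the ends and each slow server between its two fast servers. Separate consecutive groups by $n$ fillers. Result 7.1(c) gives $T\le\tau+\varepsilon^2\zeta/2$.

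Conversely, consider any order with $T\le\tau+\varepsilon^2\zeta$. By Result 7.1(a), large servers are not adjacent and share no neighbors. By Result 7.1(b), every local value is at most $\tau+\varepsilon^2\zeta(1+O(1/A))$. This excludes two configurations:

- a slow server next to a filler, whose local value is at least $\tau+2\varepsilon^2$;
- an interior large server next to a filler, whose local value is at least $1+\psi(2\varepsilon,\varepsilon)=\tau+\frac59\varepsilon^2$.

Every interior large server therefore has two fast neighbors. At least $m$ of the $m+2$ large servers are interior, and there are only $2m$ fast servers. So exactly $m$ are interior, and they use all the fast servers. The other two stand at the ends next to fillers, and must be the unit servers.

By (23) and integrality, each slow server satisfies $\alpha_l+\alpha_{l'}\le\beta_i$. Equality of the totals makes this a pairing. Thus an optimal order reveals a pairing whenever one exists, which proves (b). Taking all $\alpha_l$ and $\beta_i$ equal to zero proves (a). ∎

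## 8 Conclusions

Invariance under reversal and the existence of a symmetric optimum hold for every service distribution. The bowl shape does not. Within the PH class, the optimal allocation of a long line without buffers can have at least any prescribed number of peaks. The relative loss from insisting on a bowl then stays bounded away from zero as the line grows. The rule of placing the slowest servers at the ends already fails for exponential servers, and no polynomial-time rule always gives their best order unless P = NP.

The distributions in Result 6.1 depend on $N$, and the proof gives a very large $N_0$ and a very small $\kappa$. It remains open whether the bowl shape always holds for exponential or Erlang service times, the setting of [6] and [7]. Any proof for that setting must use a property that general PH distributions lack. The length of the shortest line in which the bowl shape can fail is also unknown.
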